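# Worst-Case Accuracy of the Product Bound for Multicast with Fixed Reception Patterns under Random Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts $K$ packets to $L$ users by Random Linear Network Coding over a field of size $q$. The reliability bounds of Tsimbalo, Tassi and Piechocki rest on a lemma: whichever packets the users receive, they all decode with probability at least the product of their individual decoding probabilities. We determine how much of this statement can be kept. For non-systematic coding it holds for up to five users over every field. It fails for six users when $q=2$, and for 21 users over every field. For $28\le L=O(q)$, its worst-case error over all message sizes and reception patterns is $\Theta(L^{3/2}/q^2)$. The upper bound comes from a general law: any $M=O(q)$ distinct $K\times K$ submatrices of a uniformly random $N\times K$ matrix are all nonsingular with probability $(1-1/q)^M+O(M^{3/2}/q^2)$, uniformly in $K$ and $N$. This extends the recent limit laws for MDS codes and contiguous super-regular matrices to arbitrary families of submatrices, with an error term of optimal worst-case order. The counterexamples concern fixed reception patterns, not averages over independent erasures.

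## I. Introduction

A multicast transmission is reliable only if every user recovers the message. Under Random Linear Network Coding (RLNC) [2], the source sends random linear combinations of its $K$ packets, and a user decodes when the coding vectors it has received have rank $K$. Users that receive the same packet see the same coding vector. Their decoding events are therefore dependent, even when the set of packets received by each of them is known.

The decoding probability is known exactly for one user [3] and for two users [4]. For an arbitrary number of users, Tsimbalo, Tassi and Piechocki [1] state that the joint decoding probability is at least the product of the individual ones. They refine this *product bound* by conditioning on the packets common to all users, and then average over the erasures. Their proof, however, applies the two-user inequality after conditioning on the success of other users. The coding vectors are no longer independent under this conditioning, so the argument does not cover more than two users.

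The same probability appears in the study of Maximum Distance Separable (MDS) codes, which correspond to one user for every $K$-subset of the $N$ transmissions. Expansions for fixed $N,K$ and large $q$ were obtained in [5], [6]. When $\binom NK/q\to\lambda$, Appuswamy *et al.* [7] proved that a random code is MDS with probability tending to $e^{-\lambda}$, provided that $K/N\to0$. They obtained a similar limit for the contiguous submatrices of a square matrix. Qiu [8] removed the restriction on $K/N$ and showed that the number of singular submatrices is asymptotically Poisson.

These limit theorems use the structure of two particular families of submatrices. A multicast channel can produce any family, and we know of no corresponding result at that level of generality. This paper makes the following contributions.

- We prove both bounds of [1] for non-systematic RLNC with at most five users. Five is the largest number for which they hold over every field.
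- We give reception patterns that violate both bounds over every field. For $28\le L=O(q)$, the violation is $\Omega(L^{3/2}/q^2)$.
- We show that for $L=O(q)$ no pattern gives a violation of larger order. The joint decoding probability is $(1-1/q)^M+O(L^{3/2}/q^2)$, where $M$ is the number of distinct reception sets of size exactly $K$. A similar formula holds for systematic RLNC.
- We obtain the Poisson law for every family of $M$ distinct square submatrices as $q\to\infty$ with $M/q\to\lambda<\infty$. Each point probability is within $O(q^{-1/2})$ of its binomial value, and this order cannot be improved in general.

Section II introduces the model and the bounds under study. Section III contains the results, with two proofs deferred to the appendices. Section IV evaluates the counterexamples, and Section V lists the questions that remain.

## II. System Model and Background

Let $\mathbb F=\mathbb F_q$ and $[N]=\{1,\ldots,N\}$. The $N$ coding vectors are the rows of a matrix $\mathbf G\in\mathbb F^{N\times K}$, $K\ge1$. Unless stated otherwise, the code is non-systematic, so the entries of $\mathbf G$ are independent and uniform. In the systematic code, the first $K$ rows are replaced by the identity matrix.

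User $j$ receives the packets with indices in $U_j\subseteq[N]$, and decodes if the submatrix $\mathbf G_{U_j}$ formed by these rows has rank $K$. We call $(U_1,\ldots,U_L)$ a *reception pattern* and assume that $m_j=|U_j|\ge K$, since delivery is impossible otherwise. A user with $m\ge K$ packets decodes with probability $\mathbb P(m,K)=\prod_{i=0}^{K-1}(1-q^{i-m})$ [3]. Hence

$$q^{K-m-1}\le 1-\mathbb P(m,K)\le \frac{q^{K-m}}{q-1}\le 2q^{K-m-1}.\tag{1}$$

For a fixed pattern, let $Q$ be the probability that all users decode, and let $\mu=|U_1\cap\cdots\cap U_L|$. Lemmas 3.1 and 3.2 of [1] assert that $Q\ge\Pi$ and $Q\ge\tilde Q$, where

$$\Pi=\prod_{j=1}^L\mathbb P(m_j,K),\qquad \tilde Q=\sum_i\mathbb P^{(i)}(\mu,K)\prod_{j=1}^L\mathbb P(m_j-\mu,K-i).\tag{2}$$

Here $\mathbb P^{(i)}(\mu,K)$ is the probability that a random $\mu\times K$ matrix has rank $i$. Equivalently, $\tilde Q$ is the value of $Q$ for the pattern that keeps the $\mu$ common packets and replaces every other reception by a packet private to its user.

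If user $j$ loses each packet independently with probability $\epsilon_j$, the probability of successful delivery $P_L(\boldsymbol\epsilon)$ is the average of $Q$ over the patterns. The main bound of [1] is the corresponding average of $\tilde Q$.

We measure the failure of the product bound by

$$\Delta(L,q)=\sup\,(\Pi-Q),$$

where the supremum is over all $K$, $N$ and patterns with $L$ users. Disjoint sets give $Q=\Pi$, so the bound holds for $L$ users exactly when $\Delta(L,q)=0$.

From here on, $c$ denotes a positive absolute constant that may change between statements, and the constants in $O(\cdot)$ are absolute unless a limit is specified. Table I collects the remaining notation.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $M$ | Number of distinct reception sets of size exactly $K$ |
| $\bar U$ | Complement of $U$ in $[N]$ |
| $\mathbb F^A$ | Vectors of $\mathbb F^N$ that vanish outside $A$ |
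| $Y^\perp$ | Orthogonal space of $Y$ under the standard bilinear form |
| $\mathcal C$ | Column space of $\mathbf G$ |

## III. Proposed Theoretical Framework

We first find a range in which the bounds (2) hold. We then construct patterns that violate them, and finally show that these patterns are the worst possible in order of magnitude when $L=O(q)$.

### A. Up to Five Users

**Lemma 3.1.** *Let $U_1,\ldots,U_L\subseteq[N]$ have arbitrary sizes. Suppose that each index belongs to at most two of the sets or is missing from at most two of them. For all non-negative, non-decreasing functions $f_1,\ldots,f_L$,*

$$\mathbb E\prod_{j}f_j(\operatorname{rank}\mathbf G_{U_j})\ge\prod_j\mathbb E f_j(\operatorname{rank}\mathbf G_{U_j}).$$

*Proof.* If $y$ is a uniform vector and $V,V'$ are subspaces, then $\Pr[y\in V\cap V']\ge\Pr[y\in V]\Pr[y\in V']$, because codimension is subadditive. Consequently,

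$$\operatorname{Cov}(1\{y\notin V\},1\{y\notin V'\})\ge0.\tag{3}$$

We use induction on $N$, for all $K$ at once. The cases $N=0$ and $K=0$ are trivial. Let $g$ be the last row of $\mathbf G$, let $J=\{j:N\in U_j\}$, and put $U_j'=U_j\setminus\{N\}$.

Suppose that $|J|\le2$, and condition on the other rows. Let $V_j$ be the span of the rows in $U'_j$, and let $\rho_j=\dim V_j$. The rank of user $j$ is $\rho_j+1\{g\notin V_j\}$ for $j\in J$, and $\rho_j$ otherwise. By (3), the conditional expectation of the product is at least $\prod_j\bar f_j(\rho_j)$, where $\bar f_j=f_j$ for $j\notin J$ and

$$\bar f_j(\rho)=q^{\rho-K}f_j(\rho)+(1-q^{\rho-K})f_j(\rho+1),\qquad j\in J.$$

Since $f_j(\rho)\le\bar f_j(\rho)\le f_j(\rho+1)$, these functions are non-decreasing on the possible ranks. The induction hypothesis completes this case.

Suppose now that at most two users lie outside $J$. Condition on $g\ne0$, and change basis so that $g=(0,\ldots,0,1)$. Write the other rows as $(\mathbf G',y)$, where $y$ is the last column, and put $\rho_j=\operatorname{rank}\mathbf G'_{U'_j}$. A user in $J$ has rank $\rho_j+1$. A user outside $J$ has rank $\rho_j+1\{y\notin V_j\}$, where $V_j$ now consists of the vectors whose restriction to $U_j$ lies in the column space of $\mathbf G'_{U_j}$. This subspace has codimension $|U_j|-\rho_j$.

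Averaging over $y$ by (3) and applying the induction hypothesis to $\mathbf G'$, exactly as before, proves the inequality conditionally on $g\neq0$. Conditionally on $g=0$, it is the induction hypothesis itself.

Let $a_j$ and $b_j$ be the expectations of the $j$-th factor given $g\ne0$ and $g=0$, respectively. Then $a_j\ge b_j\ge 0$. With $p=\Pr[g\neq0]$, repeated use of Chebyshev's sum inequality gives $p\prod_j a_j+(1-p)\prod_j b_j\ge\prod_j(pa_j+(1-p)b_j)$. ∎

**Theorem 3.1.** *If each packet is received by at most two users or lost by at most two users, then $Q\ge\tilde Q$ and $Q\ge\Pi$. In particular, both bounds hold for every pattern and every field when $L\le5$.*

*Proof.* For $Q\ge\Pi$, take $f_j(\rho)=1\{\rho\ge K\}$ in Lemma 3.1. For $Q\ge\tilde Q$, condition on the common rows, and let $i$ be their rank. Modulo their span, the other rows are independent and uniform in a space of dimension $K-i$. Apply Lemma 3.1 there and average over $i$. When $L\le5$, the hypothesis is automatic. ∎

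**Remark 3.1.** For every $L$ and $q$, it follows that the average of $\tilde Q$ exceeds $P_L(\boldsymbol\epsilon)$ by at most $N\sum_{i<j<k}\epsilon_i\epsilon_j\epsilon_k$. This quantity bounds the probability that three users lose the same packet.

### B. Patterns That Violate the Bounds

Take $K=2$ and $n\ge3$ packets, with one user for each pair of packets. This *pair pattern* is the combination network familiar from lower bounds on the field size [9]. It has $\mu=0$, so $\tilde Q=\Pi$. All users decode exactly when the coding vectors represent distinct points of the projective line. With $x=1/q$ and $L=\binom n2$,

$$Q=\prod_{i=0}^{n-1}\frac{(q-1)(q+1-i)}{q^2}=(1-x)^n\prod_{i=-1}^{n-2}(1-ix),\qquad \Pi=(1-x)^{2L}(1+x)^L.\tag{4}$$

The count for $Q$ is classical. What matters here is that $Q<\Pi$ even when the field is very large.

**Theorem 3.2.** *There is a pattern with $Q<\Pi=\tilde Q$ for $q=2$ and every $L\ge6$, and for every $q$ and every $L\ge21$. For $L\ge28$, there is a pattern of $L$ distinct sets of size $K=2$ with $\tilde Q=\Pi$ and*

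$$\Pi-Q\ge\frac{e^{-3L/q}}{64}\cdot\frac{L^{3/2}}{q^2}.\tag{5}$$

*Proof.* If $n>q+1$, then $Q=0$ in (4). For $q=2$ and $n=4$, this is a counterexample with six users. If $7\le n\le q+1$, expanding the logarithms gives

$$\ln\frac\Pi Q=\sum_{k\ge1}\frac{a_kx^k}k,\qquad a_k=n-2L+(-1)^k(1-L)+\sum_{i=1}^{n-2}i^k.\tag{6}$$

Here $a_1=0$, $a_2=n(n-2)(n-7)/3\ge0$ and $a_{k+2}>a_k$. Thus, for all $q$ and all $n\ge7$,

$$Q<\Pi\exp\left(-\frac{n(n-2)(n-7)}{6q^2}\right).\tag{7}$$

For general $L$, take the largest $n$ with $\binom n2\le L$, and give each remaining user two private packets. This does not change $Q/\Pi$, which proves the first statement.

If $L\ge28$, then $n\ge8$ and $L\le n^2$. So (7) gives $Q\le\Pi e^{-y}$ with $y=L^{3/2}/(64q^2)$. Since $(1-x)(1-x^2)\ge e^{-2x}$ for $0\le x\le1/2$, we have $\Pi\ge e^{-2L/q}$. Finally, $1-e^{-y}\ge y/(1+y)$ and $1+y\le e^{L/q}$, which gives (5). ∎

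**Example 3.1.** For systematic RLNC, the fixed-pattern product bound already fails with five users, over every field. Take $K=2$, $N=4$ and all pairs other than $\{1,2\}$. Delivery requires the four entries and the determinant of the random $2\times2$ block to be nonzero. This has probability $(1-x)^3(1-2x)$, while the product of the individual probabilities is $(1-x)^3(1-2x+2x^3-x^4)$.

### C. Arbitrary Families of Square Submatrices

In this subsection, $U_1,\ldots,U_M$ are arbitrary distinct $K$-subsets of $[N]$, with $M\ge1$, and $\lambda=M/q$. When $\mathbf G$ has rank $K$,

$$\mathbf G_{U_j}\text{ is singular}\iff\mathcal C^\perp\cap\mathbb F^{U_j}\ne0\iff\mathcal C\cap\mathbb F^{\bar U_j}\ne0.\tag{8}$$

A failure therefore has two kinds of *witness*: a dual codeword supported in $U_j$, and a codeword supported in $\bar U_j$. We shall reveal one witness for each failure and show that the revealed witnesses rarely force another failure.

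Counting dual codewords and controlling their linear combinations is the method used by Qiu [8] for the family of all $K$-subsets. For a general family, one kind of witness is not enough. If many $U_j$ lie in one $(K+1)$-set, two independent dual witnesses force all of them to fail. If many $U_j$ contain one $(K-1)$-set, two independent codeword witnesses do the same. Both configurations can occur in one family. The next lemma decides which kind of witness to use for each user.

**Lemma 3.2.** *There is a partition $[M]=I_1\cup I_2$ such that, for every integer $k\ge0$:*

1. *a set of size at most $K+k$ contains at most $2^k\sqrt M$ of the sets $U_j$, $j\in I_1$;*
2. *a set of size at most $N-K+k$ contains at most $2^k\sqrt M$ of the sets $\bar U_j$, $j\in I_2$.*

*Proof.* Start with $I_1=[M]$. While some set $Z_p$ of size $K+k_p$ contains more than $2^{k_p}\sqrt M$ of the sets $U_j$, $j\in I_1$, move their indices to $I_2$. At the end, the first property holds and $\sum_p2^{k_p}\le\sqrt M$.

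If $\bar U_j$ lies in a given set of size $N-K+k$, then $U_j$ contains its complement $R$, of size $K-k$. At most $2^{k+k_p}$ sets lie between $R$ and $Z_p$. Summing over $p$ proves the second property. ∎

Fix such a partition. Call $i$ and $j$ *adjacent* if $|U_i\cap U_j|=K-1$. A $(K-1)$-set is *heavy* if it is contained in more than $2\sqrt M$ of the $U_j$. A $(K+1)$-set is *heavy* if it contains more than $2\sqrt M$ of them. An adjacent pair is *ordinary* if both indices lie in $I_1$ and $U_i\cap U_j$ is heavy, or if both lie in $I_2$ and $U_i\cup U_j$ is heavy. All other adjacent pairs are *exceptional*.

**Lemma 3.3.** *There are at most $\sqrt M$ heavy sets of each of the two sizes, and at most $17M^{3/2}$ ordered exceptional pairs.*

*Proof.* The proof is given in Appendix A. ∎

For $S\subseteq[M]$, consider the following experiment.

1. For $j\in S\cap I_1$, choose $w_j$ independently and uniformly from $V_j=\mathbb F^{U_j}$. Let $Y$ be the span of these vectors.
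2. For $j\in S\cap I_2$, choose $w_j$ independently and uniformly from $V_j=\mathbb F^{\bar U_j}\cap Y^\perp$. Let $X$ be the span of these vectors.

A *collision* occurs if $Y\cap\mathbb F^{U_i}\ne0$ for some $i\notin S\cap I_1$, or if $X\cap\mathbb F^{\bar U_i}\ne0$ for some $i\in I_2\setminus S$. Let $\beta(S)$ be its probability, and put

$$\beta_s=\frac{s!}{M^s}\sum_{|S|=s}\beta(S).$$

**Lemma 3.4.** *We have $\beta_1=O(M/q^2+\sqrt M/q)$, and $\beta_s\le c^s(1+\lambda)^2/\sqrt M$ for $s\ge2$.*

*Proof.* The proof is given in Appendix B. ∎

We can now show that the $M$ failure events behave like independent events of probability $1/q$, however the sets overlap.

**Theorem 3.3.** *For any distinct $K$-sets $U_1,\ldots,U_M$ and any complex numbers $\zeta_j$ with $|\zeta_j|\le1$,*

$$\Bigg|\,\mathbb E\prod_{j:\ \mathbf G_{U_j}\text{ singular}}\zeta_j-\prod_{j=1}^M\Big(1-\frac{1-\zeta_j}q\Big)\Bigg|\le c\,e^{cM/q}\,\frac{M^{3/2}}{q^2}.\tag{9}$$

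*Proof.* **Reduction to a uniform code.** Add $M$ columns, $M$ rows received by all users, and $M$ rows received by no user. By (1), the new common rows are independent except with probability $2/q^2$. When they are, passing to the quotient by their span recovers the original problem. The enlarged matrix has full column rank except with probability $2/q^2$, and its column space is then uniform.

At a cost of $O(q^{-2})$, we may therefore assume that $K\ge M$, that $N-K\ge M$, and that $\mathcal C$ is a uniform $K$-dimensional subspace. Let $D_j$ be the failure event (8). Apply Lemma 3.2, and number the users so that $I_1$ precedes $I_2$.

**States.** Put $\theta_i=1-\zeta_i$, and define $Z_j=\prod_{i>j}(1-\theta_i1_{D_i})$ and $z_j=\prod_{i>j}(1-\theta_i/q)$. Then $|\theta_i|\le2$ and $|Z_j|,|z_j|\le1$. Telescoping gives

$$Z_j=1-\sum_{i>j}\theta_i1_{D_i}Z_i,\qquad z_j=1-\sum_{i>j}\frac{\theta_i}qz_i.\tag{10}$$

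A *state* $\sigma$ consists of a set $S$ and nonzero vectors $w_j\in V_j$, $j\in S$, with $V_j$, $X$ and $Y$ as in the experiment. Let $\ell=\max S$, with $\ell=0$ for the empty state. The state is *regular* if $Y\cap\mathbb F^{U_i}=0$ and $X\cap\mathbb F^{\bar U_i}=0$ for all $i>\ell$. Define

$$\Omega_\sigma=\{X\subseteq\mathcal C\subseteq Y^\perp\},\qquad e(\sigma)=\big|\mathbb E[Z_\ell\mid\Omega_\sigma]-z_\ell\big|\le2.$$

The event $\Omega_\sigma$ has positive probability, because $X\subseteq Y^\perp$, $\dim X\le K$ and $\dim Y\le N-K$. We must bound $e(\emptyset)$.

**One step.** Let $\sigma$ be regular, let $i>\ell$, and condition on $\Omega_\sigma$. Let $\nu$ count the one-dimensional subspaces, or lines, of $V_i$ that lie in $\mathcal C^\perp$ if $i\in I_1$, or in $\mathcal C$ if $i\in I_2$. Then $D_i=\{\nu>0\}$.

- If $i\in I_1$, then $X=0$. The space $\mathcal C^\perp/Y$ is uniform in $\mathbb F^N/Y$, and $V_i$ embeds in this quotient by regularity.
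- If $i\in I_2$, then $\mathcal C/X$ is uniform in $Y^\perp/X$. By regularity, $V_i=(\mathbb F^{U_i}+Y)^\perp$ has dimension $N-K-\dim Y$ and embeds in this quotient.

In both cases, $\nu$ counts the lines common to a uniform $k$-dimensional subspace and a fixed $l$-dimensional subspace of a $(k+l)$-dimensional space, where $k,l\ge1$. All lines of $V_i$ are equally likely to be counted, and

$$\mathbb E\nu=\frac{(q^k-1)(q^l-1)}{(q-1)(q^{k+l}-1)}\in\Big[\frac1{q+1},\frac1{q-1}\Big].$$

Given that one line is counted, the probability for another falls from $(q^k-1)/(q^{k+l}-1)$ to $(q^{k-1}-1)/(q^{k+l-1}-1)$. Hence $\mathbb E[\nu(\nu-1)]\le(\mathbb E\nu)^2$. Since $\nu>1$ implies $\nu\ge q+1$,

$$0\le\mathbb E[\nu-1_{D_i}]\le\frac{\mathbb E[\nu(\nu-1)]}{q+1}\le\frac2{q^2}.$$

Let $\sigma_i$ extend $\sigma$ by the index $i$ and a uniform nonzero vector $w_i\in V_i$. Summing over lines shows that $\mathbb E[\nu Z_i\mid\Omega_\sigma]$ equals $\mathbb E\nu$ times the average of $\mathbb E[Z_i\mid\Omega_{\sigma_i}]$. As $|\mathbb E\nu-1/q|\le2/q^2$,

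$$\Big|\mathbb E[1_{D_i}Z_i\mid\Omega_\sigma]-\frac1q\,\mathbb E_{w_i}\mathbb E[Z_i\mid\Omega_{\sigma_i}]\Big|\le\frac4{q^2}.$$

By (10), every regular state satisfies

$$e(\sigma)\le\frac{8M}{q^2}+\frac2q\sum_{i>\ell}\mathbb E_{w_i}e(\sigma_i).\tag{11}$$

**Iteration.** Iterate (11) from the empty state, and use $e\le2$ at the first irregular state on each branch. Every irregular state is a collision. Requiring a vector to be nonzero multiplies its probabilities by at most 2, so the branch with index set $S$ ends in an irregular state with probability at most $2^{|S|}\beta(S)$. Therefore

$$e(\emptyset)\le\frac{8M}{q^2}\sum_S\Big(\frac2q\Big)^{|S|}+2\sum_{S\ne\emptyset}\Big(\frac4q\Big)^{|S|}\beta(S)\le\frac{8Me^{2\lambda}}{q^2}+2\sum_{s\ge1}\frac{(4\lambda)^s}{s!}\beta_s.$$

By Lemma 3.4, the term $s=1$ is $O(\lambda M/q^2+M^{3/2}/q^2)$, and the terms $s\ge2$ sum to $O(e^{c\lambda}\lambda^2/\sqrt M)$. Since $\lambda^2/\sqrt M=M^{3/2}/q^2$, this proves (9). ∎

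### D. Non-systematic and Systematic RLNC

We return to general patterns, in which sets may repeat or have more than $K$ elements. Write $\mathcal E=e^{cL/q}L^{3/2}/q^2$, with $c$ sufficiently large.

**Theorem 3.4.** *Consider any pattern with $L$ users and $M$ distinct sets of size exactly $K$.*

1. *For non-systematic RLNC, $Q=(1-1/q)^M+O(\mathcal E)$, and both $\Pi$ and $\tilde Q$ are at most $Q+O(\mathcal E)$. For all $q$ and all $L\ge28$,*
$$\frac{e^{-3L/q}}{64}\cdot\frac{L^{3/2}}{q^2}\le\Delta(L,q)\le c\,e^{cL/q}\,\frac{L^{3/2}}{q^2}.\tag{12}$$
2. *For systematic RLNC, all users decode with probability $(1-1/q)^{M^*}+O(\mathcal E)$, where $M^*$ counts the distinct sets of size $K$ other than $[K]$.*
3. *There is an absolute constant $\gamma>0$ such that, if every user has exactly $K$ packets, non-systematic RLNC satisfies $Q=e^{-M/q}+O(q^{-\gamma})$, with no restriction on $L$.*

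*Proof.* By (1), the users with more than $K$ packets have total failure probability at most $2L/q^2$. The formula for $Q$ then follows from (9) with all $\zeta_j=0$. Also by (1), $\Pi\le(1-1/q)^M$. The pattern defining $\tilde Q$ has at least $M$ distinct sets of size $K$, so $\tilde Q\le(1-1/q)^M+O(\mathcal E)$. Together with Theorem 3.2, this proves the first part.

Conditioning on $\mathbf G_{[K]}$ being nonsingular and multiplying on the right by its inverse produces the systematic code. Add a user with reception set $[K]$, apply the first part, and divide by $\mathbb P(K,K)$. This number is at least $1/4$ and equals $1-1/q+O(q^{-2})$, which gives the second part.

For the third part, take $c$ from (9), and put $\gamma=1/(4c+4)$ and $M_0=\lceil\gamma q\ln q\rceil$. For $M\le M_0$, the error in (9) is $O(q^{-\gamma})$, and $(1-1/q)^M=e^{-M/q}+O(1/q)$. For $M>M_0$, keeping only $M_0$ of the sets shows that $Q=O(q^{-\gamma})$, and $e^{-M/q}\le q^{-\gamma}$ as well. ∎

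**Remark 3.2.** These estimates are uniform in the pattern. They can therefore be averaged over any erasure process that is independent of the coding coefficients, including processes correlated in time or across users. In particular, the averaged non-systematic bounds of [1] hold up to an additive $O(\mathcal E)$ for every such process. Theorem 3.2 does not show that they fail for independent erasures.

**Remark 3.3.** Take all $\zeta_j$ equal in (9) and apply Cauchy's coefficient formula on the unit circle. The probability that exactly $k$ submatrices are singular differs from $\binom Mkq^{-k}(1-1/q)^{M-k}$ by at most the right-hand side of (9). If $q\to\infty$ and $M/q\to\lambda<\infty$, this error is $O(q^{-1/2})$, and the limit law is Poisson with mean $\lambda$. For $\lambda>0$, Theorem 3.2 shows that the order of the error is attained, since $\Pi\le(1-1/q)^M$. The family of all $K$-subsets gives the theorem of [8], now with a rate.

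The same law holds for any $M$ distinct square submatrices of a uniformly random matrix, of any orders. They correspond to $K$-sets other than $[K]$ in the systematic code, so it suffices to add $[K]$ with $\zeta=0$ and divide by $\mathbb P(K,K)$. The contiguous submatrices of [7] are one such family.

## IV. Numerical Results

Table II evaluates the closed forms (4) for the pair pattern. In each row, the claimed lower bound exceeds the true probability.

**Table II. Exact probability and product bound for the pair pattern, rounded.**

| $q$ | $n$ | $L$ | $Q$ | $\Pi=\tilde Q$ | $\Pi-Q$ |
|---|---|---|---|---|---|
| $2$ | 4 | 6 | 0 | 0.00278 | $2.8\cdot10^{-3}$ |
| $4$ | 5 | 10 | 0.02781 | 0.02953 | $1.7\cdot10^{-3}$ |
| $16$ | 7 | 21 | 0.23242 | 0.23752 | $5.1\cdot10^{-3}$ |
| $2^8$ | 28 | 378 | 0.21725 | 0.22645 | $9.2\cdot10^{-3}$ |
| $2^{16}$ | 444 | 98346 | 0.22224 | 0.22298 | $7.4\cdot10^{-4}$ |

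If $q\to\infty$ and $L/q\to\lambda\in(0,\infty)$, the terms $k\ge3$ in (6) sum to $O(n^4/q^3)$. The pair pattern then has $\Pi-Q\sim(\sqrt2/3)e^{-\lambda}L^{3/2}/q^2$. For the last row, this expression is $7.6\cdot10^{-4}$.

These examples are consistent with the low-loss simulations of [1]. For ten users, $\epsilon_j=0.01$ and $N=15$, Remark 3.1 shows that the averaged bound can exceed the delivery probability by at most $1.8\cdot10^{-3}$, over any field.

## V. Conclusions and Future Work

For fixed reception patterns and non-systematic RLNC, the product bound and its common-packet refinement hold for five users. They fail for six users over the binary field and for 21 users over every field. For $28\le L=O(q)$, an additive correction of order $L^{3/2}/q^2$ is necessary and sufficient. To that accuracy, the joint decoding probability depends only on the number of distinct reception sets of size $K$.

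The constants in Theorem 3.3 were not optimised, and that theorem is informative only for large fields. The pair pattern suggests that the sharp constant in (12) is $(\sqrt2/3)e^{-L/q}$ for large $L=O(q)$, but we have not proved this. We also leave open the exact number of users at which the product bound first fails for $q>2$, and its accuracy when far more than $q$ users have spare packets.

## Appendix A: Proof of Lemma 3.3

Say that $U_j$ is *incident* with the $(K-1)$-sets it contains and with the $(K+1)$-sets that contain it. Two distinct sets of the same size are incident with at most one common $U_j$. Hence $h$ sets of the same size have at most $M+\binom h2$ incidences in total. If $h=\lfloor\sqrt M\rfloor+1$ of them were heavy, then $2h\sqrt M<M+h\sqrt M/2$, which is false. So there are at most $\sqrt M$ heavy sets of each size, with at most $3M/2$ incidences for each size.

An exceptional pair with a heavy intersection has a member in $I_2$. By Lemma 3.2, each $(K-1)$-set is incident with at most $2\sqrt M$ such members. There are thus at most $2\cdot2\sqrt M\cdot3M/2=6M^{3/2}$ ordered pairs of this kind. The same bound holds for exceptional pairs with a heavy union, which have a member in $I_1$.

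Form a graph on $[M]$ from the adjacent pairs whose intersection and union are both non-heavy, and let $d_v$ be its degrees. A $K$-set adjacent to both ends of an edge contains their intersection or lies in their union. Hence at least $d_v(d_v-4\sqrt M)$ ordered pairs of neighbours of $v$ have sets that meet in fewer than $K-1$ elements. Two such sets have at most four common adjacent $K$-sets, so

$$\sum_vd_v(d_v-4\sqrt M)\le4M^2.$$

By convexity, the average degree $\bar d$ satisfies $\bar d(\bar d-4\sqrt M)\le4M$, and so $\bar d<5\sqrt M$. The total number of ordered exceptional pairs is at most $(6+6+5)M^{3/2}$. ∎

## Appendix B: Proof of Lemma 3.4

Draw $j_1,\ldots,j_s$ independently and uniformly from $[M]$, and run the experiment with one vector for each draw. Then $\beta_s$ is the probability that the draws are distinct and a collision occurs. Put $\eta=1/\sqrt M$, so that

$$1/q\le\lambda\eta,\qquad\sqrt M/q=\lambda\eta,\qquad M/q^2\le\lambda^2\eta.$$

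### 1) Two estimates for $Y$

Fix any subset of the draws, and let $Y$ be spanned by the vectors of those that fall in $I_1$. We claim that, with $\delta=c^s(1+\lambda)\eta$,

$$\Pr[Y\cap\mathbb F^Z\ne0]\le\delta\quad\text{for each fixed }Z\text{ with }|Z|\le K+s+1,\tag{13}$$

$$\Pr[j\in I_2\text{ and }Y\cap\mathbb F^{U_j\cup\{a\}}\ne0\text{ for some }a]\le\delta,\tag{14}$$

where $j$ is a uniform index independent of those draws and their vectors. For (14), put $Z=U_j$.

A nonzero vector of $Y$ is a combination, with nonzero coefficients, of the vectors of some $u\ge1$ draws in $I_1$. Fix these draws, at the cost of a factor $2^s$, and let $U$ be the union of their sets. Up to scaling there are at most $q^{u-1}$ combinations, and each is uniform on $\mathbb F^U$.

Suppose that $|U\setminus Z|\le u$ and that one of the $u$ sets lies in the union of $Z$ and the others. This union has at most $K+2s+1$ elements. By Lemma 3.2, this event has probability at most $s2^{2s+1}\eta$, and we discard it. Two possibilities remain:

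- $|U\setminus Z|\ge u+1$;
- $|U\setminus Z|=u$, and each of the $u$ sets has exactly one element outside $Z$.

In either case, some combination vanishes outside $Z$ with probability at most $q^{u-1}q^{-u}=1/q$. This proves (13).

For (14), the second possibility makes $j\in I_2$ adjacent to the first of the $u$ draws, which lies in $I_1$. Such a pair is exceptional, so this has probability at most $17\eta$. In the first possibility, fix $u+1$ elements of $U\setminus Z$. Whatever $a$ is, the combination must vanish on at least $u$ of them. The probability that some combination does so is at most $(u+1)/q$. This proves (14).

### 2) A common form for both kinds of collision

A collision implies that a combination of some $t\ge1$ of the vectors, with nonzero coefficients, is supported in a set $A_i$, where $i$ is not one of their indices. We then say that the *target* $i$ is *hit*. At the cost of a factor $2^s$, we may take the $t$ draws to be $T=\{j_1,\ldots,j_t\}$. There are two situations.

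- **(a)** $T\subseteq I_1$. Here $A_j=U_j$ and $V_j=\mathbb F^{A_j}$ for all $j$, and the targets are all indices outside $T$. In this situation, $Y$ is to be read as $0$ below.
- **(b)** $T\subseteq I_2$, and $Y\cap\mathbb F^{U_j}=0$ for every $j\in I_2$. Here $A_j=\bar U_j$ and $V_j=\mathbb F^{A_j}\cap Y^\perp$, and the targets are $I_2\setminus T$.

The condition on $Y$ in (b) can be imposed because its failure is a collision covered by (a). In (b), we regard $Y$ as generated by the other $s-t$ draws, so that it is independent of $j_1,\ldots,j_t$.

Let $m$ be the common size of the $A_j$. In both situations, $\dim V_j=m-\dim Y$ for all targets and all members of $T$, and $\dim Y\le s-t$. By Lemma 3.2, a set of size at most $m+k$ contains at most $2^k\sqrt M$ sets $A_j$ from the class of $T$.

Put $A_T=\bigcup_{j\in T}A_j$ and $V_T=\sum_{j\in T}V_j$. Let $d_i$ be the dimension of the projection of $V_T$ onto the coordinates outside $A_i$. The kernel of this projection lies in $V_i$, and equals $V_i$ when $i\in T$. Each combination with nonzero coefficients is uniform on $V_T$. For every target $i$, it follows that

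$$d_i\ge d_{j_1},\qquad\Pr[i\text{ is hit}\mid j_1,\ldots,j_t,Y]\le q^{t-1-d_i}.\tag{15}$$

In (b), we use the following fact: if $Y\cap\mathbb F^{U_j\cup B}=0$, then $V_j$ projects onto $\mathbb F^{B\cap A_j}$. Otherwise, a nonzero vector of $\mathbb F^{B\cap A_j}$ would lie in $V_j^\perp=\mathbb F^{U_j}+Y$, giving a nonzero vector of $Y$ supported in $U_j\cup B$.

Call $i$ *defective* if $d_i<\min(|A_T\setminus A_i|,t+1)$. This never happens in (a). In (b), choose $B\subseteq A_T\setminus A_i$ of that size. If $V_j$ projects onto $\mathbb F^{B\cap A_j}$ for every $j\in T$, then $d_i\ge|B|$. By (13), for fixed $T$ and $i$, the probability that $i$ is defective is therefore at most $s\delta$.

Discard the event that $j_1$ is defective. Discard also the event that, for some $j\in T$, a coordinate in $A_j$ vanishes identically on $V_j$. By (14) and the fact above, the two events together have probability at most $2s\delta$. From now on, each $w_j(a)$ with $j\in T$ and $a\in A_j$ is zero with conditional probability $1/q$.

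By (15), the targets with $d_i>t$ contribute at most $M/q^2$ in total. It remains to treat the *near* targets, those with $d_i\le t$.

### 3) Near targets

*Case 1: $t=1$.* Since the sets are distinct and no coordinate in $A_{j_1}$ vanishes identically, every target has $d_i\ge1$. It is thus hit with probability at most $1/q$, and the defective targets contribute at most $\lambda s\delta$.

A near target that is not defective has $A_{j_1}\setminus A_i=\{a\}$ for some $a$, and is hit only if $w_{j_1}(a)=0$. Either $(j_1,i)$ is exceptional, or $A_{j_1}\setminus\{a\}$ is a heavy set in (a), or the complement of one in (b). By Lemma 3.3, the number of possible elements $a$, averaged over $j_1$, is at most $18\sqrt M$. These targets contribute at most $18\sqrt M/q$.

*Case 2: $t\ge2$ and $|A_T|\ge m+t$.* Since $j_1$ is not defective, (15) gives $d_i\ge t$ for every target. Again each target is hit with probability at most $1/q$, and the defective targets contribute at most $\lambda s\delta$.

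A near target that is not defective satisfies $|A_T\cup A_i|\le m+t$. If one exists, at most $t$ elements of $A_{j_1}$ lie in no other set of $T$. Except with probability $t/q$, the vector $w_{j_1}$ is nonzero at all of them. Such a target can then be hit only if

$$A_{j_1}\subseteq A_i\cup A_{j_2}\cup\cdots\cup A_{j_t},$$

where the right-hand side has at most $m+t$ elements. For fixed $i,j_2,\ldots,j_t$, at most $2^t\sqrt M$ values of $j_1$ qualify. Summing over $i$, these targets contribute at most $M\cdot2^t\eta/q=2^t\lambda\eta$.

*Case 3: $t\ge2$ and $|A_T|<m+t$.* By Lemma 3.2, the probability of this case with one set contained in the union of the others is at most $t2^t\eta$.

Otherwise each $A_j$, $j\in T$, has an element $a_j$ that lies in no other set of $T$. Each $A_j$, together with the other $t-1$ such elements, already has $m+t-1$ elements and so fills $A_T$. Hence $A_j=R\cup\{a_j\}$ for a common set $R$.

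Except with probability $2/q$, both $w_{j_1}(a_{j_1})$ and $w_{j_2}(a_{j_2})$ are nonzero. Any target $i$ that is hit then has $a_{j_1},a_{j_2}\in A_i$. Since $V_{j_1}$ has codimension at most $s-t$ in $\mathbb F^{A_{j_1}}$, a near target also satisfies

$$t\ge d_i\ge|A_{j_1}\setminus A_i|-(s-t).$$

As $|A_i|=|A_{j_1}|$, this gives $|A_i\setminus R|\le s+1$.

We count the pairs $(j_1,j_2)$ for which such a target exists. At most $17M^{3/2}$ are exceptional. For an ordinary pair, there are at most $\sqrt M$ choices of $R$ and at most $M$ choices of $i$. The pair is then determined by two elements of $A_i\setminus R$. This part therefore contributes at most $(17+(s+1)^2)\eta$.

Adding the contributions over both situations and all choices of $T$ gives $\beta_s\le c^s(1+\lambda)^2\eta$, after enlarging $c$. When $s=1$, only Case 1 occurs and $Y=0$ in both situations, so all terms containing $\delta$ are absent. This gives $\beta_1=O(M/q^2+\sqrt M/q)$. ∎
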